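# Piecewise-Affine Regularization with Few Quantization Levels: Statistical Guarantees and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A piecewise-affine regularizer (PAR) quantizes a model by holding its parameters at breakpoints, so the number of breakpoints sets the bit width. Ma and Xiao showed that a PAR using about $\sqrt d$ levels attains the excess-risk bound of ridge regression in dimension $d$. We determine how many levels are needed. First, for normalized columns and Gaussian noise, the best PAR with $m$ positive levels loses a factor $\Theta(\sqrt{\log\cdots\log d})$, with $m+1$ logarithms. Hence $\log^*d-O(1)$ levels are necessary and sufficient. The answer becomes $\Theta(\log\log d)$ for noise with $p>2$ moments, and $\Theta(\log d)$ for noise with finite variance. Second, for general designs and Gaussian noise, the best convex PAR loses a factor $\Theta(d^{1/(4m+4)})$. We also find the exact order for nonconvex PARs, which is at most $\sqrt{\log d}$ once $m\ge1$. Both families need $\Theta(\log d)$ levels to match ridge regression. Third, for convex and quasiconvex PARs, the $\log^*d$ and $\log d$ barriers persist when the levels and slopes are chosen with knowledge of the data and the true parameter.

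## 1 Introduction

One way to obtain a low-precision model is to build the quantization into training. For linear regression with design $\mathbf A\in\mathbb R^{n\times d}$ and response $\mathbf b$, one computes

$$
\hat{\mathbf x}\in\arg\min_{\mathbf x\in\mathbb R^d}\ \frac1{2n}\|\mathbf A\mathbf x-\mathbf b\|^2+\lambda\sum_{j=1}^d\Psi(x_j),\tag{1}
$$

where $\Psi$ is a PAR with breakpoints $\mathcal Q=\{0,\pm q_1,\dots,\pm q_m\}$. A coordinate that lands in $\mathcal Q$ takes $\lceil\log_2(2m+1)\rceil$ bits to store. Nonconvex [2] and convex [8] regularizers of this kind are used in quantization-aware training.

Ma and Xiao [9] gave (1) two guarantees. If the rows of $\mathbf A$ are i.i.d. with a density and no slope of $\Psi$ is zero, then almost surely every critical point has at most $n$ coordinates outside $\mathcal Q$ [9, Theorem 1]. If $\Psi$ interpolates $x^2/2$ on a uniform grid of spacing $\|\mathbf x^\star\|/\sqrt d$, then (1) attains the excess-risk bound of ridge regression [9, Theorem 5]. Their storage estimate uses about $2\sqrt d$ positive levels, or 16 bits at $d=10^8$. They mention nonuniform grids and propose learnable levels as a future direction. This leaves open how few levels a PAR can have before it falls behind ridge regression.

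The statistical literature treats the simplest penalties. The slow-rate bound for the Lasso [16, Proposition 2] shows that $m=0$ loses at most a factor $\sqrt{\log d}$ when the columns are normalized. Penalties of $\ell_0$ type obey a similar bound [14]. Lower bounds for the Lasso appear in [5] and in [11], where the tuning may be chosen in hindsight. Zhang, Wainwright and Jordan [16] construct sparse problems on which every symmetric monotone separable penalty has a bad local minimum. Bellec [4] describes the conflict between fitting noise and shrinking signal for convex penalties. Our lower bounds use this familiar conflict, separately in each gap between levels. None of these works gives a dependence on the number of breakpoints.

A separate literature studies quantization by an unrestricted encoder, for linear models [15] and for gradients. Geometric levels [13] and tower-type ranges [10] both appear there, and our constructions use the same growth patterns. Lower bounds for encoders do not resolve our question, because (1) may leave coordinates unquantized.

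We call the worst-case ratio between the risk of (1) and the ridge bound the *overhead*. Our main contributions are:

- **Normalized designs.** For Gaussian noise we determine the optimal overhead for all $m$ and $d$, up to absolute constants. Each added level applies one more logarithm. We also determine the number of levels needed under moment conditions.
- **General designs.** For Gaussian noise we determine the optimal overhead of convex PARs and of arbitrary PARs, again up to absolute constants.
- **Storage.** Under the assumptions of [9], $\log_2\log d+O(1)$ bits per quantized coordinate are necessary and sufficient, in place of $\frac12\log_2d+O(1)$.
- **Learnable levels.** We construct single instances on which all quasiconvex PARs with too few levels fail simultaneously.

| Design | Noise | PAR family | Optimal overhead | Levels for bounded overhead |
|---|---|---|---|---|
| normalized | Gaussian | convex or all | $\sqrt{\ell_{m+1}(d)}$ | $\log^*d-O(1)$ |
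| normalized | $p>2$ moments | convex or all | $d^{\Theta((p-1)^{-m})}$ | $\frac{\log\log d}{\log(p-1)}\pm O(1)$ |
| either | finite variance | convex or all | $d^{\Theta(1/m)}$ | $\Theta(\log d)$ |
| general | Gaussian | convex | $d^{1/(4m+4)}$ | $\Theta(\log d)$ |
| general | Gaussian | all, $m\ge1$ | the root of $\mu^{4m+4}e^{\mu^2-1}=d$ | $\Theta(\log d)$ |

Section 2 defines the overhead and develops the lower-bound tools. Sections 3 and 4 treat normalized and general designs, and Section 5 treats learnable levels.

**Notations.** Throughout, $d\ge2$. Let $\ell_0(d)=d$ and $\ell_{j+1}(d)=\max\{1,\log\ell_j(d)\}$, and let $\log^*d$ be the first $j$ with $\ell_j(d)=1$. We write $\mathbf X_j$ for the $j$-th column of $\mathbf X$, and $\psi(\boldsymbol\beta)=\sum_j\psi(\beta_j)$. The letters $c,C,C_0$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants, unless a subscript shows a dependence. We have not optimized these constants.

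## 2 PAR and the ridge benchmark

### 2.1 The overhead of a PAR family

**PAR formulation.** A PAR with $m$ positive levels $0=q_0<q_1<\dots<q_m$ is the even function with $\Psi(0)=0$ and slope $a_k$ on $[q_k,q_{k+1}]$, where $q_{m+1}=\infty$. The slopes $a_0,\dots,a_{m-1}$ are arbitrary reals, and $a_m\in[0,\infty]$. As in [9], $a_m=\infty$ imposes $|x|\le q_m$. Let $\mathcal P_m$ be the PARs with at most $m$ positive levels, and $\mathcal P_m^{\rm cvx}$ the convex ones. A PAR is quasiconvex exactly when it is nondecreasing on $[0,\infty)$.

The objective in (1) is bounded below and is a convex quadratic on each of finitely many polyhedra, so it has a minimizer. All our bounds hold for every choice of global minimizer.

**Data model.** The design is fixed and $\mathbf b=\mathbf A\mathbf x^\star+\boldsymbol\epsilon$, with $\|\mathbf x^\star\|\le R$. Except in Section 3.2, $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. With $\widehat{\boldsymbol\Sigma}=\mathbf A^\top\mathbf A/n$, the normalized and general designs are

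$$
\mathcal D_{\rm col}=\{\mathbf A:\max_j\widehat\Sigma_{jj}\le1\}\ \subset\ \mathcal D_{\rm tr}=\{\mathbf A:\operatorname{tr}\widehat{\boldsymbol\Sigma}\le d\}.
$$

The excess risk is $\mathcal E(\mathbf x)=\|\mathbf A(\mathbf x-\mathbf x^\star)\|^2/n$. Ridge regression with parameter $\lambda$ has expected excess risk at most $\lambda R^2/2+\sigma^2\operatorname{tr}\widehat{\boldsymbol\Sigma}/(2\lambda n)$ [1, Chapter 3]. After tuning, it therefore attains $\mathcal E_{\rm ridge}=\sigma R\sqrt{d/n}$ on both classes. We define

$$
\kappa(\mathcal P,\mathcal D)=\sup_{n,\sigma,R}\ \inf_{\Psi\in\mathcal P,\ \lambda>0}\ \sup_{\mathbf A\in\mathcal D,\ \|\mathbf x^\star\|\le R}\frac{\mathbb E\,\mathcal E(\hat{\mathbf x})}{\mathcal E_{\rm ridge}}.\tag{2}
$$

A lower bound on $\kappa$ is thus also a lower bound on the ratio to the actual risk of ridge regression on the same instance.

**Rescaling.** Put $\mathbf X=\mathbf A/\sqrt n$, $\boldsymbol\beta=\sqrt n\,\mathbf x/\sigma$, $\boldsymbol\xi=\boldsymbol\epsilon/\sigma$ and $\rho=(R/\sigma)\sqrt{n/d}$. Then $\hat{\boldsymbol\beta}$ minimizes

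$$
\tfrac12\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\psi(\boldsymbol\beta),\qquad\mathbf y=\mathbf X\boldsymbol\beta^\star+\boldsymbol\xi,\qquad\|\boldsymbol\beta^\star\|^2\le\rho^2d,
$$

where $\psi(z)=(n\lambda/\sigma^2)\Psi(\sigma z/\sqrt n)$ ranges over the same family as $\Psi$. The design classes become $\max_j\|\mathbf X_j\|\le1$ and $\|\mathbf X\|_F^2\le d$. The ratio in (2) becomes $\mathbb EL/(\rho d)$, where

$$
\mathbf v=\mathbf X(\hat{\boldsymbol\beta}-\boldsymbol\beta^\star),\qquad L=\|\mathbf v\|^2.
$$

All proofs use these units and three elementary facts.

First, let $\boldsymbol\beta^\circ$ be any vector and $\mathbf v^\circ=\mathbf X(\boldsymbol\beta^\circ-\boldsymbol\beta^\star)$. Optimality of $\hat{\boldsymbol\beta}$ gives

$$
\tfrac12L\le\langle\boldsymbol\xi,\mathbf v\rangle-\psi(\hat{\boldsymbol\beta})+\psi(\boldsymbol\beta^\circ)+\tfrac12\|\mathbf v^\circ\|^2-\langle\boldsymbol\xi,\mathbf v^\circ\rangle.\tag{3}
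$$

Second, the convex PAR with $a_0=\infty$ returns $\mathbf 0$ and has $L\le(\rho d)^2$. To prove an overhead $O(M)$, we may therefore assume $\rho d\ge M$.

Third, if $1\le\rho d\le\min\{n,d\}$, every estimator has worst-case risk at least $c\rho d$. To see this, give each of $\lfloor\rho d\rfloor$ rows its own $\lfloor1/\rho\rfloor$ columns with entry $1$. In each row, set all coefficients to $\rho$ or all to $-\rho$ by a fair coin. The row mean is $\pm\theta$ with $\theta\in[1/2,1]$, so each row has Bayes risk at least $c$. Thus the ridge bound is minimax optimal in this range, and **$\kappa\ge c$ always holds**.

### 2.2 The cost of a gap between levels

A PAR has a single slope across a gap between levels. A large slope shrinks signals whose coefficients lie near the left end of the gap. A small slope lets noise push coefficients to the right end.

In lower-bound arguments we add a constant to $\psi$ so that $\min\psi=0$. This does not change the minimizers, and it leaves quasiconvex PARs unchanged.

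**Lemma 1 (Dichotomy).** *Let $s,t>0$ and $0<u<w\le t/s$, and put $\Gamma(z)=t\min\{s|z|,t\}$. If $\psi$ has no level in $(u,w)$, then at least one of the following holds.*

- *(Steep) Some $z_0\in[0,u]$ minimizes $\psi-\Gamma$ over $\mathbb R$.*
- *(Shallow) Some $z\ge w$ satisfies $\psi(z)\le\Gamma(z)$. One can take $z\le t/s$ if $\psi$ is quasiconvex, and $z=w$ if $\psi$ is convex.*

*Proof.* Suppose $\psi-\Gamma>0$ on $[w,\infty)$. This even, lower semicontinuous function is nonpositive at a zero of $\psi$. Its minimum is therefore attained in $[0,w)$ and not at $w$. It is either affine on $[u,w]$ or infinite on $(u,w]$, so the minimum is attained in $[0,u]$.

Otherwise some $z\ge w$ has $\psi(z)\le\Gamma(z)$. If $\psi$ is quasiconvex and $z>t/s$, then $\psi(t/s)\le\psi(z)\le t^2=\Gamma(t/s)$. If $\psi$ is convex, then $\psi(w)\le(w/z)\psi(z)\le tsw=\Gamma(w)$. ∎

Our hard designs consist of *blocks*, padded with zero rows and columns. An $(N,s)$-block is one row together with $N$ columns that equal $s$ in that row and vanish elsewhere. The objective separates across blocks. In a block with response $y$, the estimator minimizes

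$$
\tfrac12\Big(y-s\sum_i\beta_i\Big)^2+\sum_i\psi(\beta_i).
$$

We write $\hat\theta=s\sum_i\hat\beta_i$ for the fitted value.

**Lemma 2 (Underfitting and overfitting).** *Consider an $(N,s)$-block with noise $\xi$.*

1. *Suppose the steep case of Lemma 1 holds and $Nsu\le t/32$. If the true mean is $t/8$ and $|\xi|\le t/8$, the block contributes at least $t^2/256$ to $L$.*
2. *Suppose that for some $r>0$, a vector $\boldsymbol\beta\in\mathbb R^N$ has $s\sum_i\beta_i\in[r,2r]$ and $\psi(\boldsymbol\beta)\le2r^2$. If the true mean is $0$ and $\xi\ge8r$, the block contributes at least $r^2/4$ to $L$.*

*Proof.* For part 1, steepness and the subadditivity of $\Gamma$ give

$$
\sum_i\psi(\hat\beta_i)\ge N\psi(z_0)-Ntsu+t\min\{|\hat\theta|,t\}.
$$

Since $y\in[0,t/4]$ and $Nsz_0\in[0,t/32]$, comparison with $(z_0,\dots,z_0)$ bounds the left side by $N\psi(z_0)+t^2/32$. Hence $t\min\{|\hat\theta|,t\}\le t^2/16$, so $|\hat\theta|\le t/16$.

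For part 2, subtract $y^2/2$ from the objective. Its value at $\boldsymbol\beta$ is at most $-yr+4r^2\le-yr/2$. Its value at the minimizer is at least $-y\hat\theta$. Hence $\hat\theta\ge r/2$. ∎

We now combine the two kinds of blocks into an instance that detects a missing level. We work in the regime

$$
d^{-3/4}\le\rho\le d^{-1/4},\qquad n\ge\rho d^{9/8},\tag{4}
$$

which includes problems with $n\ll d$.

**Proposition 1 (Test for a missing level).** *Assume (4), and let the noise be i.i.d. with $\mathbb E\xi^2\le1$. Suppose*

$$
s\ge1,\quad t\ge16,\quad1\le M\le t,\quad\frac1{\log d}\le\omega\le1,\quad s^2d^{-1/8}\le\alpha\le\mathbb P(\xi\ge8t),
$$

*and define*

$$
I=\Big(\frac{\rho st}{64M},\ \frac{2\rho sM}{\alpha t}\Big).
$$

*There is a block instance with at most $\omega n$ rows, at most $\omega d$ columns, entries in $[0,s]$, $\|\mathbf X\|_F^2\le\omega d$ and $\|\boldsymbol\beta^\star\|^2\le\omega\rho^2d$, with the following property. On an event of probability at least $1-d^{-1/8}\log d\ge1/2$, every quasiconvex PAR with no level in $I$ has*

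$$
L\ge2^{-12}\,\omega M\rho d.
$$

*For any other PAR with no level in $I$, the same bounds hold for an instance that depends on the PAR but not on the noise.*

*Proof.* Write $I=(u,w)$. Markov's inequality gives $\alpha\le1/(64t^2)$. Hence $u<w$ and $d^{1/8}\ge64t^2\ge2^{14}$. Also $\rho s^2\le\alpha$, which gives $\rho s^2\le M$ and $w\le t/s$. Set

$$
N_1=\Big\lceil\frac M{\rho s^2}\Big\rceil\le\frac{2M}{\rho s^2},\qquad N_2=\Big\lceil\frac t{sw}\Big\rceil\le\frac{\alpha t^2}{\rho s^2M},\qquad n_1=\Big\lfloor\frac{\omega M\rho d}{4t^2}\Big\rfloor,\qquad n_2=\Big\lceil\frac{n_1}\alpha\Big\rceil.
$$

The quantity inside the floor is at least $16d^{1/8}/\log d>1$, so $n_1$ is at least half of that quantity.

Take $n_1$ *signal* blocks of type $(N_1,s)$, with all true coefficients equal to $t/(8N_1s)$. Take $n_2$ *noise* blocks of type $(N_2,s)$, with true coefficients zero. Then

$$
n_1N_1s^2\le\frac{\omega dM^2}{2t^2}\le\frac{\omega d}2,\qquad n_2N_2s^2\le\frac{\omega d}2,\qquad\|\boldsymbol\beta^\star\|^2=\frac{n_1t^2}{64N_1s^2}\le\omega\rho^2d.
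$$

Since $s\ge1$, there are at most $\omega d$ columns. There are at most $3n_1/\alpha\le\omega\rho d^{9/8}\le\omega n$ rows.

Let $E$ be the event that at least $n_1/2$ signal rows have $|\xi|\le t/8$ and at least $n_1/2$ noise rows have $\xi\ge8t$. The first count has mean at least $3n_1/4$ and variance at most $n_1/4$. The second has mean at least $n_1$ and variance at most its mean. Chebyshev's inequality gives $\mathbb P(E^c)\le8/n_1\le d^{-1/8}\log d$.

Now apply Lemma 1. In the steep case, $N_1su\le t/32$, so Lemma 2(1) gives $L\ge n_1t^2/512$ on $E$.

In the shallow case with $\psi$ quasiconvex, take $z\in[w,t/s]$ and $j=\lceil t/(sz)\rceil\le N_2$. The vector with $j$ entries $z$ and the rest zero satisfies Lemma 2(2) with $r=t$. Hence $L\ge n_1t^2/8$ on $E$. In both cases $L\ge2^{-12}\omega M\rho d$.

For a general PAR, only the shallow case changes. If $z\le t/s$, replace each noise block by a $(j,s)$-block. If $z>t/s$, replace it by a $(1,t/z)$-block. Neither change increases any budget, and the vector with all entries $z$ satisfies Lemma 2(2) with $r=t$. ∎

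For Gaussian noise and $t\ge16$, integrating the density over $[8t,8t+1]$ gives

$$
\mathbb P(\xi\ge8t)\ge e^{-33t^2}.\tag{5}
$$

## 3 Statistical guarantees for normalized designs

The upper bounds in this section use a convex PAR $\varphi$ in which every finite slope $a_k$ with $k\ge1$ equals $q_k$. Wherever $\varphi$ is finite, and for $|g|\le a_m$,

$$
\varphi(z)\le a_0|z|+z^2,\qquad\varphi^*(g):=\sup_z\{gz-\varphi(z)\}=\sum_{k<m}(q_{k+1}-q_k)(|g|-a_k)_+.\tag{6}
$$

### 3.1 Gaussian noise

**Theorem 1 (Iterated-logarithm law).** *For all $d\ge2$ and $m\ge0$,*

$$
c\sqrt{\ell_{m+1}(d)}\ \le\ \kappa(\mathcal P_m,\mathcal D_{\rm col})\ \le\ \kappa(\mathcal P_m^{\rm cvx},\mathcal D_{\rm col})\ \le\ 40\sqrt{\ell_{m+1}(d)}.
$$

The theorem has three consequences.

- **Number of levels.** With $m=\log^*d-1$, the overhead is at most $40$. An overhead at most $K$ requires $m\ge\log^*d-O_K(1)$. No fixed number of levels works in all dimensions, although seven values suffice for all $d\le10^{10^6}$.
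- **Role of convexity.** On normalized designs, nonconvex PARs gain at most a constant factor, even if (1) is solved globally.
- **Per-coordinate scales.** The proof gives the same upper bound on all of $\mathcal D_{\rm tr}$ if the levels and slopes of coordinate $j$ are multiplied by $\widehat\Sigma_{jj}^{1/2}$. Section 4 shows that a shared regularizer needs $\Theta(\log d)$ levels there.

*Proof of the upper bound.* Assume $\rho d\ge1$ and write $\ell_j=\ell_j(d)$. By decreasing $m$ if necessary, we can arrange $\ell_m>1$ without changing $\ell_{m+1}$. Then $\ell_0>\dots>\ell_{m+1}$, and $\ell_{j-1}=e^{\ell_j}\ge2\ell_j$ for $1\le j\le m$. Define $\varphi$ by

$$
a_k=3\sqrt{\ell_{m+1-k}}\quad(0\le k\le m),\qquad q_k=a_k\quad(1\le k\le m).
$$

Take positive scales $s_j\ge\|\mathbf X_j\|$ with $\sum_js_j^2\le d$. Penalize coordinate $j$ by $\rho s_j^2\varphi(\beta_j/(\rho s_j))$, and call the total penalty $\psi$. The theorem is the case $s_j\equiv1$. The statement on per-coordinate scales is the case $s_j=\|\mathbf X_j\|$, after deleting zero columns. By (6) and Cauchy–Schwarz, $\psi(\boldsymbol\beta^\star)\le(a_0+1)\rho d$.

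Let $g_j=\langle\mathbf X_j,\boldsymbol\xi\rangle/s_j$ and $G=\{\max_j|g_j|\le a_m\}$. On $G$, apply the Fenchel–Young inequality to both $\langle\boldsymbol\xi,\mathbf X\hat{\boldsymbol\beta}\rangle$ and $-\langle\boldsymbol\xi,\mathbf X\boldsymbol\beta^\star\rangle$. Then (3) with $\boldsymbol\beta^\circ=\boldsymbol\beta^\star$ gives

$$
L\le4\psi(\boldsymbol\beta^\star)+4\rho\sum_js_j^2\varphi^*(g_j).
$$

Each $g_j$ is centered Gaussian with variance at most one, so $\mathbb E(|g_j|-a_k)_+\le e^{-a_k^2/2}\le\ell_{m-k}^{-9/2}$. By (6),

$$
\mathbb E[\varphi^*(g_j)\mathbf 1_G]\le3\sum_{i=1}^m\ell_i^{-4}\le4.
$$

Let $\boldsymbol\Pi$ project onto the column space of $\mathbf X$. On $G^c$, use $\langle\boldsymbol\xi,\mathbf v\rangle\le\|\boldsymbol\Pi\boldsymbol\xi\|^2+L/4$ in (3) to get $L\le4\psi(\boldsymbol\beta^\star)+4\|\boldsymbol\Pi\boldsymbol\xi\|^2$. Since $\mathbb P(G^c)\le2d^{-7/2}$ and $\mathbb E\|\boldsymbol\Pi\boldsymbol\xi\|^4\le3d^2$, we have $\mathbb E[\|\boldsymbol\Pi\boldsymbol\xi\|^2\mathbf 1_{G^c}]\le2$. Altogether,

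$$
\mathbb EL\le4(a_0+1)\rho d+16\rho d+8\le40\sqrt{\ell_{m+1}}\,\rho d.\qquad∎
$$

*Proof of the lower bound.* Since $\kappa\ge c$, we may assume $\ell_{m+1}\ge C_0$ for a large constant $C_0$. Fix $\rho,n$ satisfying (4). For $0\le k\le m$, set

$$
s_k=1,\quad t_k=\sqrt{\frac{\ell_{m+1-k}}{300}},\quad\alpha_k=e^{-33t_k^2}=\ell_{m-k}^{-0.11},\quad M_k=2^kt_0,\quad\omega_k=2^{-k-1}.\tag{7}
$$

If $C_0$ is large enough, then $t_0\ge16$, and for $k<m$,

$$
\frac{t_{k+1}}{t_k}=\sqrt{\frac{\ell_{m-k}}{\log\ell_{m-k}}}\ge\frac{256}{\alpha_k}.
$$

It follows that $M_k\le t_k$ and $2^{m+1}\le t_m\le\log d$. Also $\alpha_k\ge d^{-1/8}$. By (5), each parameter set satisfies the hypotheses of Proposition 1. The resulting intervals $I_0,\dots,I_m$ are disjoint, because

$$
\frac{2M_k}{\alpha_kt_k}\le\frac2{\alpha_k}\le\frac{t_{k+1}}{128t_k}\le\frac{t_{k+1}}{64M_{k+1}}.
$$

A PAR in $\mathcal P_m$ misses at least one $I_k$. Proposition 1 then gives a design in $\mathcal D_{\rm col}$ with $\mathbb EL\ge2^{-13}\omega_kM_k\rho d=2^{-14}t_0\rho d$. ∎

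### 3.2 Heavy-tailed noise

The guarantee in [9] assumes only finite variance. For $p\ge2$, define $\kappa_p$ as in (2), with the inner supremum also taken over independent centered noise satisfying $\mathbb E|\epsilon_i|^p\le\sigma^p$. Put $S_k=\sum_{i=0}^k(p-1)^i$, so that $S_{k+1}=1+(p-1)S_k$.

**Theorem 2 (Moment conditions).** *For $p\ge2$ and $m\ge1$,*

$$
c_p\,d^{1/(16p(p+4)S_m)}\le\kappa_p(\mathcal P_m,\mathcal D_{\rm col})\le\kappa_p(\mathcal P_m^{\rm cvx},\mathcal D_{\rm col})\le C_p\,d^{1/(2S_m)}.
$$

*For $p=2$, the same bounds hold on $\mathcal D_{\rm tr}$.*

**Number of levels.** The overhead stays bounded exactly when $S_m\gtrsim_p\log d$. This means $m\gtrsim\log d$ for $p=2$, and $m\ge\log\log d/\log(p-1)-O_p(1)$ for $p>2$.

**Storage.** For $p=2$, taking $M=2$ in the proof gives overhead at most $10$ on $\mathcal D_{\rm tr}$. The positive levels are $2^kR/\sqrt d$ for $2\le k\le m+1$, where $2^{m+1}\ge\sqrt d$. At $d=10^8$ this is 27 values, or 5 bits per quantized coordinate. The estimate in [9], under the same assumptions, is 16 bits.

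*Proof.* For the upper bound, take any $M>1$ with $M^{S_m}\ge\sqrt d$. Set $\psi(z)=\rho\varphi(z/\rho)$, where $\varphi$ has

$$
q_k=M^{S_k}\ \ (1\le k\le m),\qquad a_k=M^{S_k}\ \ (0\le k<m),\qquad a_m=\infty.
$$

Since $|\beta_j^\star|/\rho\le q_m$, (6) gives $\psi(\boldsymbol\beta^\star)\le(M+1)\rho d$.

If $|g|<a_0$, then $\varphi^*(g)=0$. Otherwise let $k$ be the largest index with $a_k\le|g|$. Then $\varphi^*(g)\le q_{k+1}|g|=Ma_k^{p-1}|g|\le M|g|^p$. Put $g_j=\langle\mathbf X_j,\boldsymbol\xi\rangle$. By (3), Fenchel–Young and $\mathbb E\boldsymbol\xi=\mathbf 0$,

$$
\mathbb EL\le2(M+1)\rho d+2M\rho\sum_j\mathbb E|g_j|^p.
$$

For $p=2$ the sum is at most $\|\mathbf X\|_F^2\le d$. On $\mathcal D_{\rm col}$ it is at most $C_pd$, by the Marcinkiewicz–Zygmund bound $\mathbb E|g_j|^p\le C_p\|\mathbf X_j\|^p\max_i\mathbb E|\xi_i|^p$.

For the lower bound, let $M=d^{1/(16p(p+4)S_m)}$. The Bayes argument in Section 2.1, with Gaussian noise of unit $p$-th moment, gives $\kappa_p\ge c_p$. We may thus assume $M\ge16$. Fix $\rho,n$ satisfying (4), and take

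$$
s=\omega=1,\qquad t_k=M^{(p+4)S_k},\qquad\alpha_k=\tfrac12(8t_k)^{-p}\qquad(0\le k\le m).
$$

The $k$-th noise law takes each of the values $\pm8t_k$ with probability $\alpha_k$, and is zero otherwise. Its $p$-th moment is one. Since $1/\alpha_k\le t_m^{2p}=d^{1/8}$, Proposition 1 applies with

$$
I_k=\Big(\frac{\rho t_k}{64M},\ 4\cdot8^p\rho Mt_k^{p-1}\Big).
$$

These intervals are disjoint, because $t_{k+1}=M^{p+4}t_k^{p-1}\ge256\cdot8^pM^2t_k^{p-1}$. A PAR in $\mathcal P_m$ misses one of them, and the corresponding instance has $\mathbb EL\ge2^{-13}M\rho d$. ∎

## 4 Statistical guarantees for general designs

We return to Gaussian noise and allow unequal column norms. Let $\mu_m(d)>1$ be the solution of

$$
\mu^{4m+4}e^{\mu^2-1}=d.
$$

**Theorem 3 (Convex and nonconvex PARs).** *For all $d\ge2$,*

$$
\kappa(\mathcal P_m^{\rm cvx},\mathcal D_{\rm tr})\asymp d^{1/(4m+4)}\quad(m\ge0),\qquad\qquad\kappa(\mathcal P_m,\mathcal D_{\rm tr})\asymp\mu_m(d)\quad(m\ge1).
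$$

*The second rate is attained by a quasiconvex PAR.*

- **Cost of a fixed bit width.** Convex PARs lose a power of the dimension. The loss is $d^{1/8}$ with three values and $d^{1/16}$ with seven.
- **Benefit of nonconvexity.** We have $\mu_m(d)\le\sqrt{1+\log d}$, so one concave breakpoint removes the polynomial loss. This concerns global minimizers, and we make no claim about computing them.
- **Limit of that benefit.** For large $d$, $\mu_m(d)\asymp\sqrt{\log d}$ as long as $4m+4\le\log d/\log\log d$. In both families, bounded overhead is equivalent to $m\gtrsim\log d$.

*Proof of the lower bounds.* In the convex case let $M=d^{1/(4m+4)}$, and in the general case let $M=\mu_m(d)/24$. We may assume $M\ge8$. Then $d\ge M^{4m+4}$ in both cases, and in the general case

$$
d\ge M^{4m+4}e^{528M^2}.\tag{8}
$$

Take $n=d$ and $\rho=M/d$. It suffices to find an instance with $\mathbb EL\ge cM^2$.

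For some $s\in\{1,M^2,\dots,M^{2m}\}$, the PAR has no level in $(u,w)=(\rho s/8,\ \rho sM^2/8)$. Put $t=4M$ and $\tau=ts$. Then $\tau w=M^4s^2/(2d)\le1/2$, so $w\le t/s$ and Lemma 1 applies.

*Case 1: steep.* Use one $(N,s)$-block with $N=\lfloor d/s^2\rfloor$, equal coefficients and mean $t/8$. Since $d/2\le Ns^2\le d$, we have $\|\boldsymbol\beta^\star\|^2=M^2/(4Ns^2)\le\rho^2d$ and $Nsu\le t/32$. Lemma 2(1) gives $\mathbb EL\ge cM^2$.

*Case 2: shallow with $\tau z\le1$.* Use noise blocks of type $(j,\tau)$, where $j=\lceil1/(\tau z)\rceil$. The vector with all entries $z$ satisfies Lemma 2(2) with $r=1$. Each block has $j\le j\tau^2\le2\tau/w=64d/M^2$. Thus $\lfloor M^2/64\rfloor$ blocks fit in $\mathcal D_{\rm tr}$, and each contributes at least $\mathbb P(\xi\ge8)/4$ to $\mathbb EL$.

For a convex PAR we can take $z=w$, so these two cases complete its lower bound.

*Case 3: shallow with $\tau z>1$.* Put $r=\sqrt{\Gamma(z)}\in(1,t]$, and use noise blocks of type $(1,r/z)$. The single coefficient $z$ satisfies Lemma 2(2). Since $r/z\le r^2/z\le\tau$, we can fit $\lfloor d/\tau^2\rfloor$ blocks. By (8), this number is at least $M^2e^{528M^2}/32$. By (5), each block contributes at least $e^{-528M^2}/4$ to $\mathbb EL$. Hence $\mathbb EL\ge M^2/128$. ∎

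The upper bounds rest on an oracle inequality for penalties that dominate a logarithm. Its proof combines Maurey's random rounding [12] with a change of measure, in the spirit of [3]. Logarithmic complexity terms of this kind also arise for exponential weights [6].

**Proposition 2 (Oracle inequality).** *Let $\|\mathbf X\|_F^2\le d$ and $\eta>0$. Suppose $\psi(z)\ge16\log(1+z^2/\eta)$ for all $z$. Then for every fixed $\boldsymbol\beta^\circ$,*

$$
\mathbb EL\le2\|\mathbf X(\boldsymbol\beta^\circ-\boldsymbol\beta^\star)\|^2+4\psi(\boldsymbol\beta^\circ)+88\eta d.
$$

*Proof.* Delete zero columns and put $s_j=\|\mathbf X_j\|$. For $x\in\mathbb R$, let $Q_x$ be the distribution on $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$. Appendix A constructs, for each $\gamma>0$, a distribution $P_\gamma$ on $\mathbb Z$ such that

$$
\mathrm{KL}(Q_x\|P_\gamma)+\operatorname{Var}(Q_x)\le8\log(1+x^2/\gamma)+11\gamma\qquad\text{for all }x.\tag{9}
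$$

Let $P=\bigotimes_jP_{\eta s_j^2}$. For an integer vector $\mathbf k$, put $\mathbf v_{\mathbf k}=\sum_jk_j\mathbf X_j/s_j-\mathbf X\boldsymbol\beta^\star$, and define

$$
Z=\log\mathbb E_{\mathbf k\sim P}\exp\Big(\tfrac12\langle\boldsymbol\xi,\mathbf v_{\mathbf k}\rangle-\tfrac18\|\mathbf v_{\mathbf k}\|^2\Big).
$$

Then $\mathbb Ee^Z=1$, so $\mathbb EZ\le0$.

Fix $\boldsymbol\xi$, and let $Q=\bigotimes_jQ_{s_j\hat\beta_j}$ and $V=\sum_j\operatorname{Var}(Q_{s_j\hat\beta_j})$. Under $Q$, the vector $\mathbf v_{\mathbf k}$ has mean $\mathbf v$ and mean squared norm $L+V$. The Donsker–Varadhan inequality $\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^h$, followed by (9), gives

$$
\langle\boldsymbol\xi,\mathbf v\rangle\le\tfrac14(L+V)+2\,\mathrm{KL}(Q\|P)+2Z\le\tfrac14L+\psi(\hat{\boldsymbol\beta})+22\eta d+2Z.
$$

Substitute this in (3) and take expectations. ∎

*Proof of the upper bounds in Theorem 3.* Let $M>1$ be the claimed rate, and assume $\rho d\ge M$. Put $\eta=\rho M$, $q_0=0$, and $q_k=\rho M^{2k}$ for $k\ge1$.

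For $r\ge0$, let $\chi_r$ be the convex PAR that interpolates $z^2/\eta$ at $q_0,\dots,q_r$. Beyond $q_r$, it continues with the larger of its last slope and $\eta^{-1/2}$. In particular, $\chi_0(z)=\eta^{-1/2}|z|$. The function $\log(1+z^2/\eta)$ is at most $z^2/\eta$ and is $\eta^{-1/2}$-Lipschitz. Hence

$$
\chi_r(z)\ge\log(1+z^2/\eta)\qquad\text{for all }z.\tag{10}
$$

On $[q_k,q_{k+1}]$ with $k<r$, convexity gives $\chi_r(z)\le zq_{k+1}/\eta$. This equals $Mz$ when $k=0$, and is at most $Mz^2/\rho$ when $k\ge1$. Therefore

$$
\sum_{j:\,|\beta_j^\star|\le q_r}\chi_r(\beta_j^\star)\le M\|\boldsymbol\beta^\star\|_1+M\|\boldsymbol\beta^\star\|^2/\rho\le2M\rho d.\tag{11}
$$

*Convex PAR.* Here $M=d^{1/(4m+4)}$, so $q_{m+1}=\rho\sqrt d\ge\sqrt\eta$. The slope of $\chi_{m+1}$ on $[q_m,q_{m+1}]$ is at least $q_{m+1}/\eta\ge\eta^{-1/2}$. Thus $q_{m+1}$ is not a breakpoint, and $\psi=16\chi_{m+1}$ belongs to $\mathcal P_m^{\rm cvx}$. Every coordinate satisfies $|\beta_j^\star|\le q_{m+1}$. By (10), (11) and Proposition 2 with $\boldsymbol\beta^\circ=\boldsymbol\beta^\star$, we get $\mathbb EL\le216M\rho d$.

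*Quasiconvex PAR.* Here $M=\mu_m(d)$. Put $T=M^{2m-2}$ and $\zeta=\sqrt{\eta d}/T$, and define

$$
\psi(z)=16\min\big\{\chi_{m-1}(z),\ 5M^2(1+|z|/\zeta)\big\}.
$$

On $[0,\infty)$, the first function minus the second is convex and negative at zero. It changes sign at most once, so $\psi$ has at most $m$ positive levels. Both functions are nondecreasing there, so $\psi$ is quasiconvex.

Since $\zeta^2/\eta=M^8e^{M^2-1}\le e^{5(M^2-1)}$,

$$
\log(1+z^2/\eta)\le\log(1+\zeta^2/\eta)+\log(1+z^2/\zeta^2)\le5M^2+|z|/\zeta.
$$

Together with (10), this verifies the hypothesis of Proposition 2.

It remains to choose $\boldsymbol\beta^\circ$. Let $J=\{j:|\beta_j^\star|>q_{m-1}\}$. Then $\sum_{j\in J}|\beta_j^\star|\le\rho d/T$. For $m=1$ this is Cauchy–Schwarz, and for $m\ge2$ it follows from $q_{m-1}=\rho T$.

Keep the coordinates outside $J$. By (11), their penalty is at most $32M\rho d$. For $j\in J$, put $s_j=\|\mathbf X_j\|$ and $\Delta_j=\min\{M/s_j,\zeta\}$. Round $\beta_j^\star$ to an adjacent multiple of $\Delta_j$, independently and without bias. Then $\mathbb E|\beta_j^\circ|=|\beta_j^\star|$ and $\operatorname{Var}(\beta_j^\circ)\le\Delta_j|\beta_j^\star|$, so

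$$
\mathbb E\|\mathbf X(\boldsymbol\beta^\circ-\boldsymbol\beta^\star)\|^2\le M\sum_js_j|\beta_j^\star|\le M\rho d.
$$

Every multiple $z$ of $\Delta_j$ satisfies $\psi(z)\le160M^2|z|/\Delta_j$. Hence

$$
\mathbb E\sum_{j\in J}\psi(\beta_j^\circ)\le160M^2\sum_{j\in J}|\beta_j^\star|\Big(\frac{s_j}M+\frac1\zeta\Big)\le160M^2\Big(\frac{\rho d}M+\sqrt{\frac{\rho d}M}\Big)\le320M\rho d.
$$

Averaging Proposition 2 over $\boldsymbol\beta^\circ$ gives $\mathbb EL\le CM\rho d$. ∎

## 5 Lower bounds for learnable levels

In (2), the PAR is fixed before the design. In practice, levels are often fitted to the data [7]. The next theorem covers every rule for choosing a quasiconvex PAR, including one that knows $\mathbf x^\star$ and the realized noise.

**Theorem 4 (Levels chosen in hindsight).** *Let the noise be Gaussian, and suppose $\rho=(R/\sigma)\sqrt{n/d}$ satisfies (4). Consider either of the following cases.*

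1. *$\mathcal D=\mathcal D_{\rm col}$ and $H=\ell_{m+1}(d)$.*
2. *$\mathcal D=\mathcal D_{\rm tr}$ and $H=\log d/(m+1)$.*

*If $H\ge C_0$, there are $\mathbf A\in\mathcal D$ and $\|\mathbf x^\star\|\le R$ with the following property. With probability at least $1-d^{-1/8}\log^2d$,*

$$
\mathcal E(\hat{\mathbf x})\ge c\sqrt H\,\mathcal E_{\rm ridge}
$$

*holds simultaneously for all quasiconvex $\Psi\in\mathcal P_m$, all $\lambda>0$, and all minimizers of (1).*

Bounded overhead therefore still requires $\log^*d-O(1)$ levels on normalized designs and $\Omega(\log d)$ levels on general designs. The fixed PARs of Sections 3 and 4 already attain these numbers.

*Proof.* We place several instances from Proposition 1 on disjoint rows and columns, with weights $\omega_k$ summing to at most one. The combined instance satisfies all the budgets. It has at most $\log d$ parts, so their events hold together with the stated probability. The losses of the parts add.

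In case 1, use the $m+1$ instances in (7). Every PAR in $\mathcal P_m$ misses some $I_k$. For every quasiconvex one, this gives $L\ge2^{-13}t_0\rho d$, where $t_0=\sqrt{H/300}$.

In case 2, let $M=\sqrt{H/1200}$, which is at least $16$ if $C_0$ is large. For $0\le k\le2m+1$, take

$$
t_k=M_k=M,\qquad\alpha_k=e^{-33M^2},\qquad s_k=e^{35kM^2},\qquad\omega_k=\frac1{2m+2}.
$$

Then $\omega_k\ge1/\log d$ and $s_k^2/\alpha_k\le e^{140(m+1)M^2}\le d^{1/8}$, so Proposition 1 applies. The intervals $I_k=(\rho s_k/64,\ 2\rho s_ke^{33M^2})$ are disjoint because $e^{2M^2}\ge128$. Every PAR in $\mathcal P_m$ misses at least half of them. For every quasiconvex one, summing the corresponding losses gives $L\ge2^{-13}M\rho d$. ∎

## 6 Conclusion and future directions

The ridge guarantee of Ma and Xiao can be obtained with $\Theta(\log d)$ levels under their assumptions, and no PAR can do so with fewer. With normalized columns, the required number falls to $\Theta(\log\log d)$ under a higher moment and to $\log^*d-O(1)$ under Gaussian noise. For Gaussian noise, Theorems 1 and 3 give the whole trade-off between levels and risk up to absolute constants. Several questions remain.

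- **Typical designs.** Our lower bounds are worst-case statements built from repeated columns. Particular random designs may need fewer levels.
- **Learned nonmonotone PARs.** Theorems 1–3 cover all PARs, whereas Theorem 4 assumes quasiconvexity. We do not know whether that assumption can be removed.
- **Computation.** It is open whether an efficiently computable critical point of a nonconvex PAR can attain $\mu_m(d)$.

## Appendix A: Proof of the rounding inequality

We prove (9). Let $\delta=\min\{\gamma,1\}$. Set $P_\gamma(k)=\delta/(8k^2)$ for $k\ne0$, and put the remaining mass at zero. Then $P_\gamma(0)\ge1-\delta/2\ge e^{-\delta}$.

By symmetry, assume $x\ge0$. Write $h=x^2/\delta$, and let $B$ be the left side of (9). For $x\le1$, we have $\operatorname{Var}(Q_x)\le x$ and $\mathrm{KL}(Q_x\|P_\gamma)\le x\log(8x/\delta)+\delta$. Hence

$$
B\le x\log(x/\delta)+4x+\delta.
$$

**Case 1: $x\le1$ and $h\le1$.** Here $x\log(x/\delta)\le h$ and $x=\sqrt{h\delta}\le(h+\delta)/2$. Thus $B\le3h+3\delta$.

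**Case 2: $x\le1$ and $h>1$.** Here $x\log(x/\delta)=x\log(h/x)\le\log h+1/e$. Thus $B\le\log h+4.5+\delta$.

**Case 3: $x>1$.** Now $h>1$, and $Q_x$ is supported on integers in $[1,2x]$ with variance at most $1/4$. Thus $B\le\log(32h)+1/4\le\log h+4$.

Since $\min\{h,1\}\le1.5\log(1+h)$, all three cases give $B\le8\log(1+h)+3\delta$. Finally, $1+h\le(\gamma/\delta)(1+x^2/\gamma)$ and $\log(\gamma/\delta)\le\gamma$. Therefore $B\le8\log(1+x^2/\gamma)+11\gamma$. ∎
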